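# The cost of removing cross-branch edges in RNA-velocity regularization near a continuous bifurcation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edges between distinct lineages are usually regarded as a defect of a cell-state graph, because Laplacian regularization across them attenuates a jump in RNA velocity. We show that removing them can be costly when the velocity is continuous at the branch point. We consider $N$ cells sampled from three straight branches, Gaussian velocity noise, and continuous fields with a Lipschitz derivative on each branch. The target is the daughter contrast in a bin of width $r\le N^{-1/5}$ at the bifurcation. For $r\ge N^{-2/3}$ and every bound on the effective cross-branch conductance, we determine up to constants the smallest worst-case risk over all graphs built from cell states and true lineage labels. The contrast has size at most of order $r$. Without cross-branch edges, error $o(r)$ is attainable exactly when $r\gg N^{-1/3}$. With bounded or vanishing conductance, it is attainable exactly when $r\gg N^{-7/18}$. A degree-normalized proximity graph, which uses no labels and has diverging conductance, attains it whenever $r\gg N^{-1}\log^4N$. This graph is minimax rate-optimal among all estimators for $r\ge N^{-2/5}\log^4N$. Without the normalization, unequal daughter densities can create a contrast where none exists.

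## 1 Introduction

RNA velocity assigns to each sequenced cell an estimate of the rate at which its transcriptional state is changing [1, 2]. These estimates are noisy, so they are commonly averaged over a graph of similar cells. Laplacian regularization is a standard model of this step. Its bias–variance trade-off is explicit [3], and on regular low-dimensional domains it attains minimax rates over first-order Sobolev classes [4].

Branch points need separate treatment. Graph Laplacians behave singularly at intersections [5], and their continuum limits couple manifolds of equal dimension that meet in codimension one [6]. Graphs have been designed to suppress this coupling [7]. When the underlying network is known, continuity at its vertices can instead be imposed directly, through local piecewise linear fitting [8] or a Dirichlet penalty [9].

The closest work is that of Meng and Wang [10], who study the velocity contrast between two daughter lineages. In a two-block model, they prove that regularization of strength $\rho$ multiplies the contrast by $1/(1+\rho c)$, where $c$ is an effective cross-branch conductance. They also show that proximity graphs keep a positive share of cross-branch weight near a bifurcation. They conclude that branch preservation calls for $\rho c\to0$, and they use the graph with all cross-branch edges deleted as an oracle.

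Their inconsistency theorems assume that the contrast stays bounded away from zero. In a bin that shrinks to the branch point, this means that the velocity jumps. A smooth vector field has no jump, and its contrast in a bin of width $r$ is at most of order $r$. How accurately can this small contrast be estimated by a graph that satisfies $\rho c\to0$?

We determine the best achievable rate under any bound on $\rho c$, for three straight branches and $N^{-2/3}\le r\le N^{-1/5}$. The lower bound covers every weighted graph, with no locality or block assumption, and explicit graphs match it. In particular, graphs with bounded $\rho c$ can resolve the contrast if and only if $r\gg N^{-7/18}$. When $r=o(N^{-1/5})$, rate optimality forces $\rho c\to\infty$.

We then analyze the full random proximity graph. With square-root degree normalization, it resolves the contrast almost down to the spacing between cells. For $N^{-2/5}\log^4N\le r\le N^{-1/5}$, no estimator has a better rate. At $r=N^{-1/3}$, its risk is smaller than that of every graph without cross-branch edges by a factor of order at least $N^{2/5}$. Thus the inconsistency results of [10] do not extend to continuous fields on the full graph, even when error is measured relative to the size of the contrast.

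As in [10], the cell states are given and the graph does not depend on the velocity noise. Several of our tools are classical: the two-point method [11], the boundary bias of local averages [12], exponential boundary layers in penalized regression [13], and energy estimates of Caccioppoli and Agmon type [14]. To our knowledge, the conductance–risk trade-off and the optimality of the proximity graph for this problem are new.

## 2 Mathematical models

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on the branch directions, the sampling densities, the noise level, the velocity dimension and the kernel. All statements hold for sufficiently large $N$.

### 2.1 Bifurcation geometry and sampled cell states

Let $e_0,e_+,e_-$ be distinct unit vectors in $\mathbb R^p$, pointing along the parent and the two daughters. Cell $i$ has label $B_i\in\{0,+,-\}$, position $s_i\in(0,1]$ and state $X_i=s_ie_{B_i}$. The pairs $(B_i,s_i)$, $1\le i\le N$, are independent with joint density $\pi_b(s)$. Each $\pi_b$ is Lipschitz and strictly positive on $[0,1]$.

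Let $N_b(J)$ count the cells of branch $b$ with position in an interval $J$. With probability at least $1-N^{-1}$,
$$
\Big|N_b(J)-N\int_J\pi_b\Big|\lesssim\sqrt{N|J|\log N}+\log N\qquad\text{for all }b,J. \tag{1}
$$
For intervals with endpoints in $N^{-1}\mathbb Z$, this follows from Bernstein's inequality and a union bound. Inner and outer approximation gives the general case.

We fix cell states satisfying (1), and all expectations are conditional on them. In particular, $N_b(J)\asymp N|J|$ whenever $|J|\gtrsim N^{-1}\log^2N$.

### 2.2 Velocity field and branch contrast

Let $\mathcal F$ be the class of triples of functions $v_b:[0,1]\to\mathbb R^q$ with
$$
v_0(0)=v_+(0)=v_-(0),\qquad \|v_b\|_\infty\le1,\quad\|v_b'\|_\infty\le1,\quad\operatorname{Lip}(v_b')\le1.
$$
Up to a constant factor, the restriction of any $C^2$ ambient field belongs to $\mathcal F$. The matrix $V^\star$ has rows $v_{B_i}(s_i)^\top$. The initial estimate is $\widehat V^{(0)}=V^\star+\Xi$, where $\Xi$ has independent $\mathcal N(0,\sigma^2)$ entries and $\sigma>0$.

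Throughout, the bin width satisfies
$$
N^{-1}\log^2N\le r\le\ell_*:=N^{-1/5}.
$$
Define
$$
\mathcal I_\pm=\{i:B_i=\pm,\ s_i\le r\},\quad n_\pm=|\mathcal I_\pm|\asymp Nr,\quad f_\pm=\mathbf 1_{\mathcal I_\pm}/n_\pm,\quad f=f_+-f_-.
$$
As in [10], the target is the difference of bin means, $\Delta^\star=f^\top V^\star$. Its largest norm over $\mathcal F$ is of order $r$.

### 2.3 Graph-regularized estimator and cross-branch conductance

A graph is any symmetric array of weights $w_{ij}\ge0$. It may depend on the states, the labels and $r$, but not on $\widehat V^{(0)}$. Let $L$ be its Laplacian, and for $\rho\ge0$ put
$$
S_\rho=(I+\rho L)^{-1},\qquad\omega_{ij}=\rho w_{ij},\qquad\mathcal E(z)=\sum_{i<j}\omega_{ij}(z_i-z_j)^2.
$$
The matrix $S_\rho$ is symmetric and has unit row sums. By the maximum principle, its entries are nonnegative.

The regularized contrast is $f^\top S_\rho\widehat V^{(0)}=g^\top\widehat V^{(0)}$, where $g=S_\rho f$. For any $g\in\mathbb R^N$, the worst-case risk of $g^\top\widehat V^{(0)}$ is
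$$
\mathcal R(g)=q\sigma^2\|g\|_2^2+\sup_{v\in\mathcal F}\|(g-f)^\top V^\star\|_2^2. \tag{2}
$$
A sequence of graphs *resolves the contrast* if $\mathcal R(S_\rho f)=o(r^2)$.

The cross-branch edge mass and effective conductance are
$$
\beta(L)=\sum_{i<j,\ B_i\ne B_j}w_{ij},\qquad c(L)=\beta(L)\,(n_+^{-1}+n_-^{-1}).
$$
We count every edge between different branches, including edges to the parent. For a graph supported on the bin, $c(L)$ is the local conductance of [10]. Our main object is
$$
\mathcal R^*(x)=\inf\{\mathcal R(S_\rho f):\ \rho\,c(L)\le x\},\qquad x\ge0,
$$
where the infimum is over all graphs and all $\rho$.

Finally, let $a(g)=\sum_{B_i=+}g_i$. This is the mean estimated contrast for a unit jump, that is, for the scalar field equal to $1$ on branch $+$ and $0$ elsewhere. In the two-block model of [10], it equals $1/(1+\rho c)$.

## 3 Results

### 3.1 Minimax risk and the necessity of attenuation

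We begin with a benchmark for all estimators and a constraint on linear ones.

**Theorem 1.** *Every estimator $\widehat\Delta$ satisfies*
$$
\sup_{v\in\mathcal F}\mathbb E\|\widehat\Delta-\Delta^\star\|_2^2\gtrsim r^2N^{-2/5}.
$$
*Moreover, every $g\in\mathbb R^N$ satisfies $\mathcal R(g)\gtrsim a(g)^2N^{-4/5}$.*

*Proof.* Here and in Appendix A, a scalar function $\psi$ with $\psi(0)=0$ stands for the field that equals $\psi$ times a fixed unit vector on branch $+$ and vanishes elsewhere.

The field $\psi(s)=\frac14\ell_*s(1-s/\ell_*)_+^2$ belongs to $\mathcal F$. Its contrast is $\gtrsim r\ell_*$, because a fixed fraction of $\mathcal I_+$ lies in $[r/4,r/2]$. The Kullback–Leibler divergence between the data distributions under $\psi$ and under the zero field is $\lesssim N\ell_*\cdot\ell_*^4=1$. For two distributions with divergence at most $\kappa$, every test has an error probability of at least $e^{-\kappa}/4$ under one of them [11, Theorem 2.2]. This proves the first claim.

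For the second claim, let $\zeta(s)=\zeta_0(s/\ell_*)$, where $\zeta_0$ is smooth and nondecreasing, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. A fixed multiple of $\ell_*^2\zeta$ belongs to $\mathcal F$ and has zero contrast. By (2) and the Cauchy–Schwarz inequality,
$$
|a(g)|\le\Big|\sum_{B_i=+}g_i\zeta(s_i)\Big|+\sum_{B_i=+,\ s_i\le2\ell_*}|g_i|
\lesssim\big(\ell_*^{-2}+\sqrt{N\ell_*}\big)\sqrt{\mathcal R(g)}.
$$
Both terms in parentheses equal $N^{2/5}$. ∎

Hence a linear estimator with risk of order $r^2N^{-2/5}$ must multiply a unit jump by a factor $O(rN^{1/5})$. For $r=o(N^{-1/5})$, every rate-optimal linear estimator attenuates jumps, whether or not it comes from a graph.

### 3.2 Optimal risk under a conductance constraint

#### 3.2.1 Cross-branch current in an arbitrary graph

For $g=S_\rho f$, define the cross-branch current
$$
\Lambda=\sum_{i<j,\ B_i\ne B_j}\omega_{ij}|g_i-g_j|.
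$$
The next lemma takes the place of the block structure assumed in [10].

**Lemma 2 (Current, conductance and variance).** *On branch $+$, the negative part of $g$ has mass at most $\Lambda$, and $|1-a(g)|\le\Lambda$. If $\rho c(L)\le x$ and $n=\min(n_+,n_-)$, then*
$$
\Lambda\le\min\Big\{2x,\ \tfrac52\big(x^2n\|g\|_2^2\big)^{1/3}\Big\}. \tag{3}
$$

*Proof.* Let $L_+$ be the Laplacian of the subgraph induced by branch $+$. Restricting $(I+\rho L)g=f$ to that branch gives $(I+\rho L_+)g|_+=f_+-y$ with $\|y\|_1\le\Lambda$. Since $(I+\rho L_+)^{-1}$ is doubly stochastic, $g|_+$ is within $\ell^1$ distance $\Lambda$ of a probability vector. This proves the first two claims.

Put $\bar\beta=\rho\beta(L)\le xn$. We may assume $\bar\beta>0$. Since $\|g\|_\infty\le1/n$, we have $\Lambda\le2\bar\beta/n\le2x$.

For $t>0$, set $z_i=\operatorname{sign}(g_i)(|g_i|-t)_+$. The map $g_i\mapsto z_i$ is nondecreasing and $1$-Lipschitz, and $|z_i|\le g_i^2/(4t)$. Therefore
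$$
\mathcal E(z)\le z^\top\rho Lg=z^\top(f-g)\le z^\top f\le\frac{\|g\|_2^2}{4tn}.
$$
Using $|g_i-g_j|\le2t+|z_i-z_j|$ and Cauchy–Schwarz,
$$
\Lambda\le2t\bar\beta+\Big(\frac{\bar\beta\|g\|_2^2}{4tn}\Big)^{1/2}.
$$
The choice $t^3=\|g\|_2^2/(n\bar\beta)$ gives $\Lambda\le\frac52(\bar\beta^2\|g\|_2^2/n)^{1/3}$, which proves (3). ∎

In particular, $\rho c(L)\to0$ implies $a(g)\to1$ on every graph, so this condition does protect a jump. We now compute what it costs on continuous fields.

#### 3.2.2 The sharp trade-off

Define
$$
M(x)=\min\Big\{N^{-2/3},\ \ \frac1{Nr(1+x)^2},\ \ (N^2x)^{-2/5}+(N^7rx^2)^{-2/17}\Big\},
$$
where the last entry is infinite at $x=0$.

**Theorem 3 (Conductance–risk trade-off).** *Uniformly over $x\ge0$ and $N^{-2/3}\le r\le N^{-1/5}$,*
$$
\mathcal R^*(x)\asymp r^2N^{-2/5}+M(x).
$$
*The lower bound also holds for $N^{-1}\log^2N\le r<N^{-2/3}$.*

*Proof.* See Appendix A for the lower bound and Appendix B for the upper bound. ∎

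The mechanism is as follows. Small variance forces $g$ to spread along each daughter, into the region where the true contrast is larger. The resulting overestimate must be cancelled, either by losing weight to another branch or by placing weight of the opposite sign farther out. Both require cross-branch current. By (3), smaller variance also reduces the current that a given conductance can carry.

We shall use the elementary implication
$$
(N^7rx^2)^{-2/17}\le N^{-4/5}\ \Longrightarrow\ (Nrx^2)^{-1}\le(N^7rx^2)^{-2/17}. \tag{4}
$$
Each side is equivalent to $Nrx^2\ge N^{4/5}$.

**Corollary 4 (Resolution limits).** *Let $N^{-1}\log^2N\le r=r_N\le N^{-1/5}$.*

1. *Graphs without cross-branch edges can resolve the contrast if and only if $rN^{1/3}\to\infty$.*
2. *Graphs with bounded $\rho c(L)$ can resolve the contrast if and only if $rN^{7/18}\to\infty$. In that case one can arrange $\rho c(L)\to0$.*
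3. *If $r=o(N^{-1/5})$, then risk $O(r^2N^{-2/5})$ requires $\rho c(L)\gtrsim(rN^{1/5})^{-3/2}\to\infty$, and a conductance of this order suffices.*

*Proof.* We have $M(0)/r^2=\min\{(Nr^3)^{-2/3},(Nr^3)^{-1}\}$, which gives the first claim.

For fixed $x>0$, the last entry of $M(x)/r^2$ has order $(N^2r^5)^{-2/5}+(N^7r^{18})^{-2/17}$. Since $1/3<7/18<2/5$, the ratio $M(x)/r^2$ tends to zero exactly when $N^7r^{18}\to\infty$. It then still tends to zero if $x\to0$ slowly enough. This gives the second claim.

In the third case, put $x=\rho c(L)$. Then $M(x)\lesssim r^2N^{-2/5}=o(N^{-4/5})$. By (4), $M(x)$ equals its second entry, so $(1+x)^2\gtrsim(rN^{1/5})^{-3}$. Sufficiency is Step 2 of Appendix B, which is valid on the whole range of $r$. ∎

### 3.3 Optimality of the full proximity graph

The graphs that prove Theorem 3 are built with the labels. We next show that a standard graph, built without them, can attain the bound of Theorem 1.

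Let $K$ be bounded and nonincreasing, with $K(1)>0$ and $K=0$ on $(1,\infty)$. For $\alpha\in[0,1]$ and $i\ne j$, use the normalization of Coifman and Lafon [15]:
$$
k_{ij}=K\Big(\frac{\|X_i-X_j\|_2}h\Big),\qquad d_i=\sum_{j\ne i}k_{ij},\qquad w_{ij}=\frac{k_{ij}}{(d_id_j)^\alpha}.
$$
The bandwidth graph of [10] corresponds to $\alpha=0$. We parameterize $\rho$ by a smoothing length $\ell$:
$$
\rho=\frac{\ell^2(K_0Nh)^{2\alpha}}{K_2Nh^3},\qquad K_0=2\int_0^1K(z)\,dz,\qquad K_2=\int_0^1z^2K(z)\,dz.
$$
Put $\gamma_b=\pi_b^{2-2\alpha}$ and $\lambda_b=\pi_b(0)^{1/2-\alpha}$, and define
$$
A(v)=\frac{\sum_b\gamma_b(0)v_b'(0)}{\sum_b\gamma_b(0)/\lambda_b},\qquad
\Gamma(v)=A(v)\,\frac\ell r\int_0^r\big(e^{-s/(\lambda_+\ell)}-e^{-s/(\lambda_-\ell)}\big)\,ds.
$$

**Theorem 5 (Branch contrast on the proximity graph).** *Assume $N^{-1}\log^2N\le h\le r\le\ell\le1/\log N$. Then $\widehat\Delta=f^\top S_\rho\widehat V^{(0)}$ satisfies*
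$$
\sup_{v\in\mathcal F}\mathbb E\|\widehat\Delta-\Delta^\star-\Gamma(v)\|_2^2
\lesssim r^2\Big(\ell^2+\frac1{N\ell^3}+\frac{\log^3N}{Nh}+\frac{h^2\log^2N}{r^2}\Big). \tag{5}
$$
*Moreover, $\rho c(L)\asymp\ell^2/(hr)$.*

*Proof.* See Appendix C. ∎

**Corollary 6 (Optimality and spurious contrast).** *Let $\ell=N^{-1/5}$ and $r\le N^{-1/5}$. Suppose that $\alpha=1/2$ or $\pi_+(0)=\pi_-(0)$.*

1. *With $h=N^{-3/5}\log^3N$, the risk is $\lesssim r^2N^{-2/5}$ simultaneously for all $r\ge N^{-2/5}\log^4N$. This is the minimax rate.*
2. *If $Nr/\log^4N\to\infty$ and $h=(r/N)^{1/2}\log N$, the graph resolves the contrast.*

*Suppose instead that $\alpha\ne1/2$ and $\pi_+(0)\ne\pi_-(0)$. Then, in either regime, some field in $\mathcal F$ that vanishes on both daughters gives $\|\mathbb E\widehat\Delta\|_2\asymp r$.*

*Proof.* In the first case $\lambda_+=\lambda_-$, so $\Gamma=0$. Substitute the parameters into (5) and use Theorem 1.

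In the second case, take $v_\pm=0$ and let $v_0(s)$ be $s$ times a unit vector. Then $A(v)$ is a fixed nonzero vector. Since $\lambda_+\neq\lambda_-$, the integrand in $\Gamma$ has constant sign and size $\asymp s/\ell$. Hence $\|\Gamma(v)\|_2\asymp r$, while the right side of (5) is $o(r^2)$. ∎

The term $\Gamma$ comes from a boundary layer of height $\ell A(v)$ at the branch point, which can be much larger than the contrast. Square-root normalization makes this layer decay at the same rate on both daughters, so it cancels in their difference. The cancellation holds even though $\rho c(L)\to\infty$, where the two-block factor $1/(1+\rho c)$ would predict complete loss of the contrast.

The following table collects these consequences.

| Graphs | Resolve the contrast | Risk at $r=N^{-1/3}$ |
|---|---|---|
| Best without cross-branch edges | iff $r\gg N^{-1/3}$ | $\asymp N^{-2/3}$ |
| Best with $\rho c(L)\le1$ | iff $r\gg N^{-7/18}$ | $\asymp N^{-40/51}$ |
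| Proximity graph, $\alpha=1/2$ | if $r\gg N^{-1}\log^4N$ | $\asymp N^{-16/15}$ (minimax) |

## Appendix A Proof of the lower bound in Theorem 3

By Theorem 1, it suffices to prove that $R:=\mathcal R(g)\gtrsim M(x)$ whenever $g=S_\rho f$ and $\rho c(L)\le x$. We may assume
$$
R\le\varepsilon\min\{N^{-2/3},(Nr)^{-1}\} \tag{6}
$$
for a small constant $\varepsilon$, since otherwise the claim is immediate. Put $\varphi=N^{-2}R^{-5/2}$. We first show that
$$
\Lambda\gtrsim\min\{1,\varphi\}. \tag{7}
$$

Assume $\Lambda\le1/4$, since otherwise (7) holds. Let $T=\min\{1,c_1/(NR)\}$ for a small constant $c_1$. If $\varepsilon$ is small in terms of $c_1$, then (6) gives
$$
T\ge16r,\qquad T>16\sqrt R.
$$
By (1) and (2), the mass of $|g|$ on $\{B_i=+,\ s_i\le T\}$ is $\lesssim\sqrt{NTR}\le\sqrt{c_1}$. Fix $c_1$ so that this mass is at most $1/4$. By Lemma 2, the positive part of $g$ then has mass at least $1/2$ on $\{B_i=+,\ s_i>T\}$.

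Let $D=\min\{1,T/(4\Lambda)\}$, with $D=1$ if $\Lambda=0$. Then $T\le D\le1$. Consider the field
$$
\psi(s)=\int_0^s(D-t)_+\,dt.
$$
It belongs to $\mathcal F$, is nondecreasing, and satisfies $\psi(T)\ge DT/2$ and $0\le\psi(s)\le\min\{Ds,D^2/2\}$. The negative part of $g$ on branch $+$ has mass at most $\Lambda$, and $\Lambda D\le T/4$. The bias at $\psi$ therefore gives
$$
\sqrt R\ \ge\ \frac{DT}4-\frac{\Lambda D^2}2-Dr\ \ge\ \frac{DT}{16}.
$$
Since $T>16\sqrt R$, we must have $D<1$. Hence $D=T/(4\Lambda)$ and $T=c_1/(NR)$. It follows that $\Lambda\ge T^2/(64\sqrt R)=c_1^2\varphi/64$, which proves (7).

Now combine (7) with (3) and $\|g\|_2^2\lesssim R$. If $\varphi\ge1$, then $x^2NrR\gtrsim1$, so $R\gtrsim1/(Nr(1+x)^2)$. If $\varphi<1$, then
$$
x\gtrsim N^{-2}R^{-5/2}\qquad\text{and}\qquad x^2NrR\gtrsim N^{-6}R^{-15/2}.
$$
These inequalities say that $R\gtrsim(N^2x)^{-2/5}$ and $R\gtrsim(N^7rx^2)^{-2/17}$. In both cases $R\gtrsim M(x)$. ∎

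## Appendix B Proof of the upper bound in Theorem 3

We take $\rho=1$, choose the vector $g$ first, and then build a graph that produces it. Three observations are used.

*Realizing a vector.* Suppose that $J_{ij}\ge0$ is a flow with net outflow $f_i-g_i$ at each cell $i$. Suppose also that it runs downhill, meaning that $J_{ij}>0$ implies $g_i>g_j$. Give each such edge the weight $J_{ij}/(g_i-g_j)$, and give all other edges weight zero. Then $(I+L)g=f$. For nonnegative vectors $y,y'$ of equal mass, *sending $y$ to $y'$* means using the flow $J_{ij}=y_iy_j'/\|y\|_1$.

*Bounding the bias.* Suppose that $\sum_ig_i=0$ and that $\sum_{B_i=b}(g_i-f_i)s_i=0$ for each $b$. Taylor's formula and continuity at the branch point give
$$
\sup_{v\in\mathcal F}\|(g-f)^\top V^\star\|_2\le\tfrac12\sum_i|g_i-f_i|s_i^2. \tag{8}
$$

*Prescribing a mean.* For $r\le m\le1/2$, there is a probability vector $\nu_b[m]$ on branch $b$ with support in $(m/2,2m]$, mean position exactly $m$, and entries $\lesssim1/(Nm)$. It is a mixture of the uniform distributions on the cells in $(m/2,m]$ and in $(m,2m]$.

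**Step 1: the entry $N^{-2/3}$.** The empty graph has risk $\lesssim1/(Nr)$, which suffices if $r\ge N^{-1/3}$. Otherwise, put a complete graph on the cells of each daughter with $s_i\le N^{-1/3}$, and let its weights tend to infinity. Then $g$ tends to the difference of the two uniform distributions. Its squared bias and its variance are both $\lesssim N^{-2/3}$, and $c(L)=0$.

**Step 2: the entry $1/(Nr(1+x)^2)$.** Let $\theta=\max\{1/x,\ C_1(r/\ell_*)^{3/2}\}$ for a large constant $C_1$. If $\theta\ge1$, then $x\le1$ or $r\gtrsim\ell_*$. In either case the empty graph has risk $\lesssim r^2N^{-2/5}+1/(Nr(1+x)^2)$.

Suppose $\theta<1$. For $b=\pm$, let $\bar s_b\asymp r$ be the mean position in $\mathcal I_b$. Put
$$
\kappa=\frac{\min(\bar s_+,\bar s_-)}{2\ell_*}\le\frac12,\qquad\nu_b=\nu_b[\bar s_b/\kappa],\qquad g=\theta f+(1-\theta)\kappa(\nu_+-\nu_-).
$$
The vectors $\nu_b$ are supported outside the bin, at positions $\asymp\ell_*$.

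Send $\kappa f_+$ to $\kappa\nu_+$, send $\kappa\nu_-$ to $\kappa f_-$, and send $(1-\kappa)f_+$ to $(1-\kappa)f_-$. Multiply all three flows by $1-\theta$. The net outflow is $f-g$. The flows run downhill when $C_1$ is large, because
$$
\theta/n_b\gtrsim C_1r/(N\ell_*^2),\qquad\kappa\|\nu_b\|_\infty\lesssim r/(N\ell_*^2).
$$
Only the third flow crosses branches, and $g$ drops along it by $\theta(n_+^{-1}+n_-^{-1})$. Thus $c(L)\le1/\theta\le x$.

The conditions for (8) hold, so the bias is $\lesssim r^2+\kappa\ell_*^2\lesssim r\ell_*$. The variance is
$$
\lesssim\frac{\theta^2}{Nr}+\frac{\kappa^2}{N\ell_*}\lesssim\frac1{Nrx^2}+r^2N^{-2/5}.
$$
Since $x>1$, this is the required bound.

**Step 3: a graph with small current.** Assume now that $r\ge N^{-2/3}$. Let $\varepsilon$ be a small constant, and suppose that
$$
\varepsilon^{-1}N^{-4/5}\le R\le\varepsilon\min\{N^{-2/3},(Nr)^{-1}\}. \tag{9}
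$$
With $\varphi=N^{-2}R^{-5/2}$, we construct a graph satisfying
$$
\mathcal R(g)\lesssim R,\qquad c(L)\lesssim\varphi+\varphi^{3/2}(NrR)^{-1/2}. \tag{10}
$$

Put $T=1/(NR)$ and $D=NR^{3/2}$, so that $T=\varphi D$. By (9),
$$
r\le\varepsilon T,\qquad N^{-1/3}\le\varphi\le\varepsilon^{5/2},\qquad D\le\varepsilon^{3/2}.
$$
Let $\bar n=\max(n_+,n_-)$ and $k=\lceil2\varphi\bar n\rceil$. Since $Nr\varphi\ge1$, we have $k\asymp Nr\varphi$. For small $\varepsilon$ we can therefore choose sets $H_b\subset\mathcal I_b$ of $k$ cells.

Let $\mu_b=\nu_b[T]$. Choose a constant $C_2$, independent of $\varepsilon$, such that $\tau=C_2R$ exceeds every entry of $\mu_+$ and $\mu_-$. Put
$$
t=\min\{1/(2\bar n),\sqrt{R/k}\}.
$$
Since $kR\le\bar nR\lesssim\varepsilon$, we have $\tau\le t/2$ for small $\varepsilon$.

Let $y_b$ equal $t$ on $H_b$, equal $\tau$ on $\mathcal I_b\setminus H_b$, and vanish elsewhere. Then $y_b\le f_b/2$ and $\|y_b\|_1\lesssim\varepsilon$. Define $m_b$ and $D_b$ by
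$$
m_b=1-\varphi-\|y_b\|_1\in[3/4,1],\qquad\varphi D_b=m_bT-\sum_i(f_b-y_b)_is_i.
$$
The last sum lies in $[0,r]$, so $D/2\le D_b\le D$. Let $\nu_b=\nu_b[D_b]$. For small $\varepsilon$, the supports of $y_b$, $\mu_b$ and $\nu_b$ are disjoint. The entries of $\varphi\nu_b$ are $\lesssim\varphi^2R$, and hence at most $\tau$. Set
$$
g=(y_++m_+\mu_+-\varphi\nu_+)-(y_-+m_-\mu_--\varphi\nu_-).
$$

The vector $z_b=f_b-y_b-\varphi\mathbf 1_{H_b}/k$ is nonnegative and has mass $m_b$. Use the following four flows.

- Within branches, send $z_+$ to $m_+\mu_+$, and send $m_-\mu_-$ to $z_-$.
- Across branches, send $\varphi\mathbf 1_{H_+}/k$ to $\varphi\nu_-$, and send $\varphi\nu_+$ to $\varphi\mathbf 1_{H_-}/k$.

The net outflow is $f-g$. The first two flows run downhill by the choice of $\tau$. Along the last two, $g$ drops by at least $t-\tau\ge t/2$. Hence $\beta(L)\le4\varphi/t$, which gives the conductance bound in (10).

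Each bracket in the definition of $g$ has sum $1-2\varphi$, and the choice of $D_b$ matches the first moments. Thus (8) bounds the bias by a constant times $r^2+T^2+\varphi D^2\lesssim TD=\sqrt R$. Also,
$$
\|g\|_2^2\lesssim kt^2+\bar n\tau^2+\frac1{NT}+\frac{\varphi^2}{ND}\lesssim R.
$$
This proves (10).

**Step 4: the last entry.** Let $x>0$ and $R_0=(N^2x)^{-2/5}+(N^7rx^2)^{-2/17}$. We show that $\mathcal R^*(x)\lesssim r^2N^{-2/5}+R_0$.

If $R_0\le N^{-4/5}$, this follows from (4) and Step 2. Otherwise, put $R=C_3R_0$ with $C_3\ge\varepsilon^{-1}$. If the second inequality in (9) fails, then Step 1 or the empty graph gives risk $\lesssim R_0$. If it holds, then Step 3 gives risk $\lesssim R_0$, with
$$
c(L)\lesssim N^{-2}R^{-5/2}+(N^7r)^{-1/2}R^{-17/4}\le\big(C_3^{-5/2}+C_3^{-17/4}\big)x.
$$
The implied constant does not depend on $C_3$, so $c(L)\le x$ for large $C_3$. ∎

## Appendix C Proof of Theorem 5

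We may work one coordinate at a time, so let $q=1$. We first bound $g=S_\rho f$. We then construct an approximation to $S_\rho V^\star$ and test its residual against $g$.

**Step 1: local structure.** Divide each branch into intervals of a common length in $[h/4,h/2]$, called boxes. Each box contains $\asymp Nh$ cells. Call two boxes adjacent if they are consecutive on a branch or if both touch the origin. Any two cells in equal or adjacent boxes are joined by an edge.

Every edge satisfies $|s_i-s_j|\le h$. Since the directions $e_b$ are distinct, every cross-branch edge satisfies $s_i,s_j\lesssim h$. Consequently $d_i\asymp Nh$, and
$$
\omega_{ij}\asymp\frac{\ell^2}{Nh^3}\ \text{ on edges},\qquad\sum_j\omega_{ij}\asymp\frac{\ell^2}{h^2}. \tag{11}
$$
There are $\asymp(Nh)^2$ cross-branch edges, so $\rho c(L)\asymp\ell^2/(hr)$.

Write $z_Q$ for the mean of a vector $z$ on a box $Q$. For a pair $P=Q\cup Q'$ of adjacent boxes, let $o_P(z)$ be the root mean square of $z_i-z_j$ over $i,j\in P$. Both $|z_Q-z_{Q'}|$ and the mean of $|z-z_Q|$ on $Q$ are $\lesssim o_P(z)$.

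Suppose that a region $U$ contains $O(t/h)$ boxes, and let $\mathcal E(z;U)$ be the energy of the edges inside $U$. By (11) and Cauchy–Schwarz,
$$
\sum_{P\subset U}o_P(z)\lesssim\Big(\frac{t\,\mathcal E(z;U)}{N\ell^2}\Big)^{1/2}. \tag{12}
$$

**Step 2: sources with zero sum.** We claim that if $t\ge h$, $\sum_iy_i=0$ and $y$ is supported in $\{s_i\le t\}$, then
$$
\|S_\rho y\|_\infty\lesssim t^2\ell^{-2}\|y\|_\infty. \tag{13}
$$

Let $z=S_\rho y$, which we may assume is nonzero, and put $H=(t\mathcal E(z)/(N\ell^2))^{1/2}$. The boxes that meet $\{s\le t+h\}$ form a connected family of size $O(t/h)$. By (12), there is a number $m$ such that the mean of $|z-m|$ on each of these boxes is $\lesssim H$. Hence
$$
\mathcal E(z)\le y^\top z=y^\top(z-m\mathbf 1)\lesssim NtH\|y\|_\infty,
$$
and so $H\lesssim t^2\ell^{-2}\|y\|_\infty$.

Since $z$ sums to zero, its maximum is positive and its minimum is negative. At a maximum point $i$,
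$$
y_i=z_i+\sum_j\omega_{ij}(z_i-z_j)>0,
$$
so $s_i\le t$. The same equation and (11) give
$$
z_i-m\le\frac{y_i+\sum_j\omega_{ij}|z_j-m|}{\sum_j\omega_{ij}}\lesssim\frac{h^2}{\ell^2}\|y\|_\infty+H.
$$
The same bound holds for $m-\min z$. Adding the two bounds proves (13), because $\|z\|_\infty\le\max z-\min z$.

**Step 3: bounds on $g$.** Put $G=r/(N\ell^2)$. By (13), $\|g\|_\infty\lesssim G$. If $\eta$ vanishes on $\{s\le r\}$, testing $(I+\rho L)g=f$ against $\eta^2g$ gives
$$
\sum_i\eta_i^2g_i^2+\mathcal E(\eta g)=\sum_{i<j}\omega_{ij}g_ig_j(\eta_i-\eta_j)^2. \tag{14}
$$

First take $\eta=e^{\kappa(s-\ell)_+/\ell}-1$ with $0<\kappa\le1$, and let $W=\sum_i(1+\eta_i)^2g_i^2$. On every edge,
$$
|\eta_i-\eta_j|\lesssim\kappa(h/\ell)\min(1+\eta_i,1+\eta_j).
$$
So (11) and (14) give $\sum_i\eta_i^2g_i^2\lesssim\kappa^2W$. Since $\eta\ge1$ for $s\ge\ell(1+1/\kappa)$, we also have $W\le4\sum_i\eta_i^2g_i^2+CN\ell G^2/\kappa$. Fixing $\kappa$ small yields $W\lesssim N\ell G^2$. By Cauchy–Schwarz and (1),
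$$
\|g\|_2^2\lesssim\frac{r^2}{N\ell^3},\qquad\|g\|_1\lesssim\frac r\ell,\qquad\sum_{s_i>1/4}|g_i|\lesssim\frac r\ell e^{-\kappa/(4\ell)}\lesssim r\ell. \tag{15}
$$

Next take $\eta=\min\{1,(s-t)_+/t\}$ with $t\ge r$. Then (14) gives $\mathcal E(g;\{s\ge2t\})\lesssim G^2N\ell^2/t$. By (12), the pairs inside $\{2t\le s\le5t\}$ contribute $\lesssim G$ to $\sum_Po_P(g)$. The pairs inside $\{s\le3r\}$ also contribute $\lesssim G$, because $\mathcal E(g)\le f^\top g\lesssim G$. Taking $t=r,2r,4r,\dots$ covers all remaining pairs, so
$$
\sum_Po_P(g)\lesssim G\log N. \tag{16}
$$

**Step 4: an approximate solution.** Fix a smooth cutoff $\zeta$ that equals $1$ on $[0,1/3]$ and $0$ on $[2/3,1]$. Define
$$
u_b(s)=\zeta(s)\big[v_b(s)+\ell A(v)e^{-s/(\lambda_b\ell)}\big],\qquad F_b=\gamma_bu_b'.
$$
The functions $u_b$ agree at the origin. They satisfy $|u_b'|\lesssim1$ and, almost everywhere, $|u_b''|+|F_b'|\lesssim1/\ell$. The definition of $A(v)$ gives $\sum_bF_b(0)=0$.

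On $[0,1/3]$ we have $|u_b-v_b|\lesssim\ell$ and, almost everywhere,
$$
|\pi_b(u_b-v_b)-\ell^2F_b'|\lesssim\ell^2. \tag{17}
$$
Indeed, the expression inside the absolute value equals
$$
(\pi_b-\gamma_b/\lambda_b^2)\,\ell A(v)e^{-s/(\lambda_b\ell)}+O(\ell^2),
$$
and the first factor is Lipschitz and vanishes at $0$. On $[1/3,1]$, both $|u_b-v_b|$ and the left side of (17) are $O(1)$.

Write $u$ and $v$ also for the sampled vectors, and let $Z=(I+\rho L)u-v$. Then
$$
\mathbb E\widehat\Delta-\Delta^\star=f^\top(u-v)-g^\top Z. \tag{18}
$$

**Step 5: the residual.** Put $\delta=\sqrt{\log N/(Nh)}+h/\ell$. For a function $\psi$ on an interval $J$ of length at most $2h$, integration by parts and (1) give
$$
\Big|\sum_{B_i=b,\ s_i\in J}\psi(s_i)-N\int_J\psi\pi_b\Big|\lesssim Nh\delta\,\big(\sup|\psi|+\operatorname{TV}(\psi)\big), \tag{19}
$$
where $\operatorname{TV}$ denotes total variation. Within the same error, $\pi_b$ may be replaced by its value at any point of $J$.

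Choose a box endpoint $t_0\asymp h$, with $t_0\ge2h$, such that no cell with $s_i\ge t_0-h$ has a cross-branch edge. For $t_0-h\le s_i\le1-h$, (19) gives $d_i=K_0Nh\pi_b(s_i)(1+O(\delta))$. On edges between such cells,
$$
\omega_{ij}=\frac{\ell^2K(|s_i-s_j|/h)}{K_2Nh^3\pi_b(s_i)^{2\alpha}}(1+O(\delta)),\qquad u_j-u_i=u_b'(s_i)(s_j-s_i)+O(h\delta). \tag{20}
$$
Since $\int K(|z|)z\,dz=0$, (19) and (20) give $|(\rho Lu)_i|\lesssim\delta\ell^2/h$ for $t_0<s_i\le3/4$. For $s_i>3/4$ this quantity vanishes. Using $\ell\le\delta\ell^2/h$, we obtain
$$
|Z_i|\lesssim\delta\ell^2/h+\mathbf 1\{s_i>1/3\}\qquad(s_i>t_0). \tag{21}
$$

For $t\ge t_0$, define the flux and its error by
$$
\Phi_b(t)=\sum_{B_i=B_j=b,\ s_i\le t<s_j}\omega_{ij}(u_j-u_i)=N\ell^2F_b(t)+\epsilon_b(t).
$$
We claim that $|\epsilon_b(t)|\lesssim N\ell^2\delta$. For $t>3/4$, both $\Phi_b(t)$ and $F_b(t)$ vanish. Otherwise, insert (20) and apply (19), first in $s_j$ and then in $s_i$. The inner integral $\int_t^\infty K((s'-s_i)/h)(s'-s_i)\,ds'$ is monotone in $s_i$ and is $O(h^2)$, so the second application is valid. The claim follows from
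$$
\iint_{s\le t<s'}K\Big(\frac{s'-s}h\Big)(s'-s)\,ds\,ds'=K_2h^3.
$$

For a box $Q=(t,t']$ on branch $b$ with $t\ge t_0$, we have $\sum_{i\in Q}(\rho Lu)_i=\Phi_b(t)-\Phi_b(t')$. By (17) and (19),
$$
\sum_{i\in Q}Z_i=\epsilon_b(t)-\epsilon_b(t')+\theta_Q,\qquad|\theta_Q|\lesssim Nh\big(\ell^2+\delta\ell+\mathbf 1\{t'>1/3\}\big). \tag{22}
$$

Finally, consider $Q_0=\{i:s_i\le t_0\}$. Continuity at the origin gives $|u_i-u_j|\lesssim h$ on all edges, including those across branches. Moreover, $\sum_{i\in Q_0}(\rho Lu)_i=-\sum_b\Phi_b(t_0)$ and $\sum_bF_b(t_0)=O(h/\ell)$. Therefore
$$
\max_{i\in Q_0}|Z_i|\lesssim\ell^2/h,\qquad\Big|\sum_{i\in Q_0}Z_i\Big|\lesssim N\ell^2\delta. \tag{23}
$$

**Step 6: testing the residual.** Let $\bar Z$ be the mean of $Z$ on $Q_0$, and put $y=(Z-\bar Z)\mathbf 1_{Q_0}$. By the symmetry of $S_\rho$, (13) and (23),
$$
|g^\top y|=|f^\top S_\rho y|\le2\|S_\rho y\|_\infty\lesssim h,\qquad\Big|\bar Z\sum_{i\in Q_0}g_i\Big|\lesssim GN\ell^2\delta=r\delta.
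$$

On each remaining box, write $g_i=(g_i-g_Q)+g_Q$. By (15), (16) and (21),
$$
\sum_Q\sum_{i\in Q}|g_i-g_Q|\,|Z_i|\lesssim N\ell^2\delta\sum_Po_P(g)+r\ell\lesssim r\delta\log N+r\ell.
$$
For the terms containing $g_Q$, use (22). Summation by parts on each branch bounds the contribution of the $\epsilon_b$ by a constant times
$$
N\ell^2\delta\Big(G+\sum_Po_P(g)\Big)\lesssim r\delta\log N.
$$
By (15), $\sum_Q|g_Q\theta_Q|\lesssim(\ell^2+\delta\ell)\|g\|_1+r\ell\lesssim r\ell+r\delta$. Altogether,
$$
|g^\top Z|\lesssim r\ell+r\delta\log N+h. \tag{24}
$$

It remains to evaluate $f^\top(u-v)$. Since $f$ sums to zero, we may replace $u_b-v_b$ on $[0,r]$ by $\ell A(v)(e^{-s/(\lambda_b\ell)}-1)$. This function is $O(r)$ and has bounded slope. Split $[0,r]$ into $O(r/h)$ intervals of length at most $2h$, and apply (19) on each, both to this function and to the constant $1$. Since $\pi_b(s)=\pi_b(0)+O(r)$ on the bin, we get
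$$
f^\top(u-v)=\Gamma(v)+O(r\delta+r^2).
$$
Together with (18), (24) and $r\le\ell$, this yields
$$
|\mathbb E\widehat\Delta-\Delta^\star-\Gamma(v)|^2\lesssim r^2\Big(\ell^2+\frac{\log^3N}{Nh}+\frac{h^2\log^2N}{r^2}\Big).
$$
Adding the variance $\sigma^2\|g\|_2^2$, bounded in (15), proves (5). ∎
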